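\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bD}{\mathbf D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
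\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bPsi}{\boldsymbol\Psi}

\title[Exact regular decompositions on tetrahedral meshes]{Exact regular decompositions of high-order $H(\curl)$ and $H(\divv)$ elements on generic tetrahedral meshes with applications to Maxwell eigenvalues and $C^1$ splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Native de Rham neural classes write a field as the gradient or the curl of a continuous potential plus a continuous remainder. We prove that on tetrahedral meshes in general position these representations, with Lagrange finite elements in place of the networks, give exactly the standard $H(\curl)$ and $H(\divv)$ spaces. All spaces are taken without boundary conditions. For every mesh of a polyhedral manifold with boundary in $\R^3$, almost every small displacement of its vertices and every $k\ge5$, each N\'ed\'elec field of degree $k$ is $\grad\phi+\bz$ and each Brezzi--Douglas--Marini field of degree $k$ is $\curl\bPsi+\bz$, with continuous potentials of degree $k+1$ and a continuous $\bz$ of degree $k$ on the same mesh. For $k\le3$ there are meshes on which the first identity fails for all vertex positions; $k=4$ is left open. For $k\ge6$ the splittings are local and uniformly stable on shape-regular meshes that satisfy two quantitative vertex conditions. For $k\ge8$ one of these conditions is necessary and sufficient for a stable $H(\curl)$ splitting. Any shape-regular mesh of a Lipschitz polyhedron satisfies both after a bounded subdivision along the boundary and a suitable small displacement of the interior vertices. On such meshes, unmodified vector Lagrange elements of degree $k\ge6$ approximate the Maxwell eigenvalue problem with the natural boundary condition without spurious modes, with order $h^{2k}$ for smooth eigenfunctions. We also obtain the generic dimension of trivariate $C^1$ splines of every degree $d\ge6$, which Alfeld, Schumaker and Whiteley determined for $d\ge8$.
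\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An electric field has a continuous tangential component across an interface, and a flux has a continuous normal component. Their other components may jump. Finite element methods obtain this behavior from degrees of freedom on edges and faces \cite{BBF13,AFW10}. A second way to obtain it is offered by the regular decompositions
\begin{equation}\label{regular}
 H(\curl;\Omega)=\grad H^1(\Omega)+H^1(\Omega)^3,\qquad
 H(\divv;\Omega)=\curl H^1(\Omega)^3+H^1(\Omega)^3 .
\end{equation}
Zhang \cite{Zhang26} inserts neural networks for the $H^1$ functions in \eqref{regular}. In the resulting deRhaNN classes all trainable functions are continuous, and a jump of the field comes from a kink of the potential. That paper relates its classes to finite elements on a single simplex and, in two dimensions, on a mesh. In three dimensions it observes that the known potentials of Raviart--Thomas fields are discontinuous, and it asserts no relation to the N\'ed\'elec spaces. We show that, for sufficiently high degree and meshes in general position, the two constructions lead to the same spaces.

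\subsection{Intrinsic continuity and continuous potentials}\label{subsec:question}

Let $\cT$ be a tetrahedral mesh of $\Omega\subset\R^3$ and let $\cP_k$ be the piecewise polynomials of degree at most $k$ on $\cT$. The Lagrange space, the N\'ed\'elec space of the second kind and the Brezzi--Douglas--Marini space are
\[
 \cL_k:=\cP_k\cap H^1(\Omega),\qquad \cN_k:=\cP_k^3\cap H(\curl;\Omega),\qquad \cB_k:=\cP_k^3\cap H(\divv;\Omega).
\]
No boundary conditions are imposed in this paper. We study the identities
\begin{align}
 \cN_k&=\grad\cL_{k+1}+\cL_k^3,\label{idcurl}\\
 \cB_k&=\curl\cL_{k+1}^3+\cL_k^3 .\label{iddiv}
\end{align}
In both, the right side is contained in the left. Equality means that every jump admitted by the finite element space is produced by the kinks of a Lagrange potential on the same mesh.

Three older questions depend on \eqref{idcurl}. The discrete regular decomposition of Hiptmair and Xu \cite{HX07} has a third, oscillatory term, and \eqref{idcurl} removes it. The identity implies $\curl\cL_k^3=\curl\cN_k$, and a stable form of this equality excludes the spurious eigenvalues for which Lagrange elements are known in Maxwell problems \cite{Boffi10}. Finally, the kernel of $(\phi,\bz)\mapsto\grad\phi+\bz$ is isomorphic to the space $S^1_{k+1}:=\cP_{k+1}\cap C^1(\overline\Omega)$, so \eqref{idcurl} determines the dimension of the $C^1$ splines.

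\subsection{Exact discrete representations}\label{subsec:results}

Whether \eqref{idcurl} holds depends on the geometry of the vertex stars. We call a vertex \emph{rigid} if every piecewise constant divergence-free field on its star is the curl of a continuous piecewise linear field. This is a rank condition on a small matrix. A mesh is \emph{$\kappa$-nondegenerate} if this matrix and a second family of small matrices have singular values at least $\kappa$ at every vertex (Definition~\ref{def:conditions}). For polyhedral domains whose closure is a manifold with boundary we prove the following.

\begin{enumerate}
\item[(i)] For every mesh and almost every small displacement of its vertices, \eqref{idcurl} and \eqref{iddiv} hold for all $k\ge5$ (Theorems~\ref{thm:generic} and~\ref{thm:div}). With $n_i$ the number of $i$-dimensional simplices, the displaced mesh has
\begin{equation}\label{dimension}
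 \dim S^1_d=4n_0+(3d-7)n_1+(d-2)(d-5)n_2+\tfrac16(d-2)(d-3)(d-13)n_3
\end{equation}
for all $d\ge6$. For $k\le3$ there are meshes on which \eqref{idcurl} fails for all vertex positions (Remark~\ref{rem:low}).
\item[(ii)] For $k\ge6$ both splittings are local and stable on shape-regular $\kappa$-nondegenerate meshes, uniformly in the mesh size. For $k\ge8$, \eqref{idcurl} holds if and only if all vertices are rigid, and on shape-regular meshes it is uniformly stable in $L^2$ if and only if they are uniformly rigid (Proposition~\ref{prop:necessity}, Theorems~\ref{thm:curl} and~\ref{thm:div}).
\item[(iii)] Every shape-regular mesh can be made $\kappa$-nondegenerate, with $\kappa$ independent of the mesh size and without changing the domain. It suffices to subdivide the tetrahedra that touch the boundary and to move the interior vertices slightly (Theorem~\ref{thm:fixed}).
\item[(iv)] On shape-regular $\kappa$-nondegenerate meshes of a Lipschitz polyhedron, the Galerkin method in $\cL_k^3$, $k\ge6$, is spectrally correct for the Maxwell eigenvalue problem with the natural boundary condition. No stabilization and no convexity are needed (Theorem~\ref{thm:maxwell}).
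\end{enumerate}
We do not decide the case $k=4$, and for $k=5$ we prove exactness but no uniform bound.

\subsection{Related work and outline}\label{subsec:related}

In two dimensions the analogue of \eqref{idcurl} is governed by the singular vertices of Scott and Vogelius \cite{SV85}. Boffi, Guzm\'an and Neilan \cite{BGN23} proved that Lagrange elements of degree at least four converge for the planar Maxwell eigenvalue problem on meshes without nearly singular vertices. In three dimensions, convergence of the unmodified method was proved on Worsey--Farin refinements, where every tetrahedron is cut into twelve \cite{BGGN24}. Nodal spaces enriched by gradients are studied in \cite{HHZ22}, and other nodal methods change the variational form, as in \cite{CD02}. As far as we know, (iv) is the first such result for tetrahedral meshes without a macroelement structure. Its derivation from a stable splitting follows the Fortin operator argument of \cite{BGN23}.

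The range of the divergence on $\cL_k^3$ has been studied on Freudenthal meshes, for $k\ge6$ in \cite{SZhang11} and for $k\ge4$ in \cite{DMYZ26,LL26}, and with additional smoothness at vertices and edges in \cite{Neilan15}. The results on Freudenthal meshes include the no-slip condition, which our Corollary~\ref{cor:infsup} does not.

The closest algebraic result is that of Alfeld, Schumaker and Whiteley \cite{ASW93}, who found the generic dimension of $S^1_d$ for $d\ge8$, following the planar theorem of Billera \cite{Billera88}. Their result is equivalent to the generic validity of \eqref{idcurl} for $k\ge7$ on the meshes they consider. We follow their strategy of reducing the Bernstein--B\'ezier conditions to the vertex stars. The degrees $d=6,7$ appear to be new. Our rigidity matrix is Kalai's hyperconnectivity matrix of the vertex link, and its generic rank for planar graphs is due to him \cite{Kalai85}. We need a version with fixed boundary vectors, which we prove by Whiteley's vertex splitting \cite{Whiteley90}. The degree $d=6$ requires a different argument: a degeneration of the link along a Schnyder wood, followed by reduction modulo three.

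Section~\ref{sec:kinks} dualizes \eqref{idcurl} and states the vertex conditions. Section~\ref{sec:split} proves the splitting, and Section~\ref{sec:generic} shows that the conditions are generic. Section~\ref{sec:div} treats $H(\divv)$ and Section~\ref{sec:maxwell} the eigenvalue problem.

\section{Exact regular decomposition in $H(\curl)$ I: kinks and vertex conditions}\label{sec:kinks}

\subsection{Motivation: the jumps of a N\'ed\'elec field}

Throughout, $\Omega\subset\R^3$ is a bounded connected polyhedral domain whose closure is a manifold with boundary, for instance a Lipschitz polyhedron, and $\cT$ is a conforming mesh of $\Omega$. The link of a vertex is then a triangulated sphere or disk, and the tetrahedra containing a given simplex are connected through faces containing it. The \emph{shape constant} $\varrho$ is an upper bound for the ratio of the diameter $h_T$ to the inradius of $T\in\cT$. Vertex $i$ has position $x_i$ and hat function $\lambda_i$.

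We write multi-indices as formal sums of vertices, such as $\alpha=3v+2a+b$. The list of nonzero coefficients, here $(3,2,1)$, is the \emph{type}. A multi-index is \emph{admissible} if its vertices span a simplex $\sigma(\alpha)$ of $\cT$, and $I_k$ is the set of admissible multi-indices with $|\alpha|=k$. Let
\[
 V(\alpha):=\{j:\ \alpha+j\text{ is admissible}\},\qquad B_\alpha:=\prod_i\frac{\lambda_i^{\alpha_i}}{\alpha_i!}.
\]
Thus $V(\alpha)$ consists of the vertices of the tetrahedra that contain $\sigma(\alpha)$. The $B_\alpha$, $\alpha\in I_k$, form a basis of $\cL_k$.

\begin{lem}[barycentric form]\label{lem:form}
Every $\bE\in\cN_k$, $k\ge1$, can be written
\begin{equation}\label{form}
 \bE=\sum_{\alpha\in I_k}B_\alpha\sum_{j\in V(\alpha)}g_\alpha(j)\grad\lambda_j ,
\end{equation}
where $g_\alpha(j)$ is linear in $\bE$ and $|g_\alpha(j)|\le C_kh_T\|\bE\|_{L^\infty(T)}$ for every $T\supset\sigma(\alpha+j)$. The gradient of $\phi=\sum_{\beta\in I_{k+1}}c_\beta B_\beta$ has this form with $g_\alpha(j)=c_{\alpha+j}$. A field of the form \eqref{form} lies in $\cL_k^3$ if each $g_\alpha$ is the restriction of an affine function to the points $x_j$, $j\in V(\alpha)$.
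\end{lem}

\begin{proof}
Write $\bE|_T=\s_\alpha\bE_{\alpha,T}B_\alpha$. For each $\alpha$ fix a vertex $v$ of $\sigma(\alpha)$ and put $g_\alpha(j):=\bE_{\alpha,T}\cdot(x_j-x_v)$ for $T\supset\sigma(\alpha+j)$. This is a coefficient of a tangential component of $\bE$ on $\sigma(\alpha+j)$, so it does not depend on $T$. Since $\bE_{\alpha,T}=\sum_{j\in T}g_\alpha(j)\grad\lambda_j|_T$, we obtain \eqref{form}. The second statement follows from $\grad B_\beta=\sum_{j:\beta_j\ge1}B_{\beta-j}\grad\lambda_j$. In the third, each inner sum of \eqref{form} is constant on the support of $B_\alpha$.
\end{proof}

To prove \eqref{idcurl} we must therefore choose the $c_\beta$ so that $j\mapsto g_\alpha(j)-c_{\alpha+j}$ is affine for every $\alpha$. We work with the transposed system.

\subsection{Stresses}

Let $D(\alpha)$ be the space of affine dependences on $V(\alpha)$, that is, of $m\in\R^{V(\alpha)}$ with $\sum_jm(j)=0$ and $\sum_jm(j)x_j=0$. It has dimension $|V(\alpha)|-4$, and it is zero if $\sigma(\alpha)$ is a tetrahedron or a boundary face. Let $\sigma(\alpha)$ be an interior face $F=T\cap T'$, and let $j$, $j'$ be the vertices of $T$, $T'$ opposite to $F$. Then $D(\alpha)$ is spanned by a dependence $\delta_F$ with
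\begin{equation}\label{delta}
 \delta_F(j)=1/|T|,\qquad \delta_F(j')=1/|T'| .
\end{equation}
The ratio of these two values is found by testing with the signed distance to the plane of $F$. For a boundary face we put $\delta_F:=0$, and in an expression $t\,\delta_F$ we then take $t=0$.

A \emph{stress} of degree $k$ is a family $\mu=(\mu_\alpha)_{\alpha\in I_k}$ with $\mu_\alpha\in D(\alpha)$. Its \emph{residuals} are
\[
 (\partial\mu)_\beta:=\sum_{j:\,\beta_j\ge1}\mu_{\beta-j}(j),\qquad\beta\in I_{k+1}.
\]
We say that two simplices are \emph{near} each other if they are joined by a path with at most a fixed number of edges, and we write $\beta\sim\alpha$ if $\sigma(\beta)$ is near $\sigma(\alpha)$. Likewise $\omega_T$ is a patch of tetrahedra near $T$. The number of edges may increase from one statement to the next, but never depends on the mesh.

\begin{lem}[duality]\label{lem:dual}
If $\partial\mu=0$ implies $\mu=0$, then \eqref{idcurl} holds. If all stresses satisfy
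\begin{equation}\label{stress_est}
 |\mu_\alpha(j)|\le C_0\max_{\beta\sim\alpha}|(\partial\mu)_\beta|\qquad\text{for all }\alpha\in I_k,\ j\in V(\alpha),
\end{equation}
then there is a linear map $\bE\mapsto(\phi,\bz)$ from $\cN_k$ to $\cL_{k+1}\times\cL_k^3$ with
\begin{equation}\label{local}
 \bE=\grad\phi+\bz,\qquad h_T^{-1}\|\phi\|_{0,T}+|\phi|_{1,T}+\|\bz\|_{0,T}\le C\|\bE\|_{0,\omega_T}\quad\text{for all }T\in\cT ,
\end{equation}
where $C$ depends only on $C_0$, $k$ and $\varrho$.
\end{lem}

\begin{proof}
If $\partial$ is injective, there are numbers $c^{\alpha,j}_\beta$ with $\mu_\alpha(j)=\sum_\beta c_\beta^{\alpha,j}(\partial\mu)_\beta$ for all $\mu$. Under \eqref{stress_est}, the Hahn--Banach theorem lets us take $c^{\alpha,j}_\beta=0$ unless $\beta\sim\alpha$, and $\sum_\beta|c^{\alpha,j}_\beta|\le C_0$. For $\bE$ as in \eqref{form} put $c_\beta:=\sum_{\alpha,j}g_\alpha(j)c_\beta^{\alpha,j}$. For every stress,
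\[
 \sum_{\alpha,j}\mu_\alpha(j)g_\alpha(j)=\sum_\beta c_\beta(\partial\mu)_\beta=\sum_{\alpha,j}\mu_\alpha(j)c_{\alpha+j}.
\]
Hence $j\mapsto g_\alpha(j)-c_{\alpha+j}$ is orthogonal to $D(\alpha)$, so it is affine. By Lemma~\ref{lem:form}, $\phi:=\sum_\beta c_\beta B_\beta$ gives $\bz:=\bE-\grad\phi\in\cL_k^3$. Under \eqref{stress_est} we have $|c_\beta|\le Ch_T\|\bE\|_{L^\infty(\omega_T)}$ for $\sigma(\beta)\subset T$, and inverse inequalities give \eqref{local}.
\end{proof}

\subsection{Three conditions on a vertex star}

Fix a vertex $v$ with link $K_v$, and put $p_a:=x_a-x_v$ for the vertices $a$ of $K_v$. An edge $ab$ of $K_v$ corresponds to the face $[v,a,b]$. We write $\delta_{ab}$ for the restriction of $\delta_{[v,a,b]}$ to the link, so that $\sum_i\delta_{ab}(i)p_i=0$. A vertex $a$ of $K_v$ is \emph{even} if $[v,a]$ is an interior edge contained in an even number of tetrahedra.

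\begin{defn}[vertex conditions]\label{def:conditions}
Each condition requires that a homogeneous linear system have only the zero solution.
\begin{enumerate}
\item[(R)] The unknowns are $w_{ab}=-w_{ba}$ on the edges of $K_v$, and the equations are
\begin{equation}\label{R}
 \sum_bw_{ab}\,p_b=0\qquad\text{for every vertex }a\text{ of }K_v .
\end{equation}
\item[(P)] There is one system for every triangle $abc$ of $K_v$. Its unknowns are $t_a,t_b,t_c$. Its equations are $t_i=0$ for each $i\in\{a,b,c\}$ that is not even, and
\begin{equation}\label{P}
 t_a\delta_{ab}(b)=t_b\delta_{ab}(a),\qquad t_b\delta_{bc}(c)=t_c\delta_{bc}(b),\qquad t_c\delta_{ca}(a)=t_a\delta_{ca}(c).
\end{equation}
\item[(C)] The unknowns are $t_{ab}=t_{ba}$ on the edges of $K_v$, with $t_{ab}=0$ on boundary edges. The equations are
\begin{equation}\label{C}
 t_{ab}+t_{bc}+t_{ca}=0\ \text{ for every triangle},\qquad
 \sum_{(a,b,c)}(t_{ab}-t_{ac})\frac{p_b\times p_c}{\det(p_a,p_b,p_c)}=0\ \text{ for every }a .
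\end{equation}
The sum runs over the triangles at $a$, each listed according to a fixed orientation of $K_v$.
\end{enumerate}
The vertex is \emph{rigid} if (R) holds. After scaling the star of $v$ to unit diameter, let $\kappa_R(v)$ be the smallest singular value of the system (R), and $\kappa_P(v)$ the smallest among those of the systems (P). The mesh is \emph{$\kappa$-rigid} if $\kappa_R(v)\ge\kappa>0$ for all $v$, and \emph{$\kappa$-nondegenerate} if also $\kappa_P(v)\ge\kappa$ for all $v$.
\end{defn}

The transpose of \eqref{R} maps vectors $y_a\in\R^3$ to the numbers $y_a\cdot p_b-y_b\cdot p_a$. For $\bY=\sum_ay_a\lambda_a$, on every tetrahedron containing $[v,a,b]$,
\begin{equation}\label{curlY}
 \curl\bY\cdot(p_a\times p_b)=\sum_i(\grad\lambda_i\times y_i)\cdot(p_a\times p_b)=y_a\cdot p_b-y_b\cdot p_a .
\end{equation}
So (R) says that $\curl\bY$ can have arbitrary fluxes through the faces at $v$. This is the description of rigidity given in Section~\ref{subsec:results}.

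\begin{prop}[rigidity is necessary]\label{prop:necessity}
Let $k\ge1$. If $\curl\cL_k^3=\curl\cN_k$, in particular if \eqref{idcurl} holds, then every vertex is rigid. If every $\bE\in\cN_k$ has the same curl as some $\bz\in\cL_k^3$ with $\|\bz\|_0\le C_*\|\bE\|_0$, then the mesh is $\kappa$-rigid with $\kappa=c(k,\varrho)/C_*$.
\end{prop}

\begin{proof}
Scale the mesh so that the star of $v$ has unit diameter. For an edge $ab$ of $K_v$ take $\bE=\lambda_a\grad\lambda_b$ and a corresponding $\bz$. Let $y_c$ be the derivative of $\bz$ at $x_v$ in the direction $p_c$. It is single valued because $\bz$ is continuous. On each tetrahedron at $v$, the fields $\bz$ and $\sum_cy_c\lambda_c$ have the same gradient at $x_v$. By \eqref{curlY},
\[
 y_c\cdot p_d-y_d\cdot p_c=(\grad\lambda_a\times\grad\lambda_b)\cdot(p_c\times p_d),
\]
which is $1$ for $(c,d)=(a,b)$ and $0$ on the other edges of $K_v$. Hence $w_{ab}=\sum_cy_c\cdot\sum_dw_{cd}p_d$ for every antisymmetric $w$, and (R) follows. The inverse inequality $|y_c|\le C\|\bz\|_0\le CC_*$ gives the quantitative statement.
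\end{proof}

\begin{rem}[higher dimensions]
In $\R^n$ the same proof applies to the antisymmetric part of the gradient. The map $(y_a)\mapsto(y_a\cdot p_b-y_b\cdot p_a)$ vanishes on $y_a=Sp_a$ with $S$ symmetric. So the analogue of \eqref{idcurl} requires that a link with $m$ vertices have at most $nm-\binom{n+1}2$ edges. For $n=3$ every triangulated sphere has exactly this number. For $n\ge4$ a triangulated $(n-1)$-sphere has more edges unless it is stacked \cite{Kalai87}. For $n\ge4$ the identity therefore fails, in every degree, as soon as one interior vertex has a link that is not stacked.
\end{rem}

\section{Exact regular decomposition in $H(\curl)$ II: stable splitting}\label{sec:split}

\subsection{Layers around a vertex}

For $0\le j<k$, \emph{layer $j$} at $v$ consists of the admissible indices $(k-j)v+\gamma$, where $\gamma$ is supported on $K_v$ and $|\gamma|=j$. In this subsection $\mu_\gamma$ denotes the restriction of $\mu_{(k-j)v+\gamma}$ to the link. It satisfies $\sum_i\mu_\gamma(i)p_i=0$ and determines the omitted value at $v$. We put $\mu_\gamma(i):=0$ when $v+\gamma+i$ is not admissible. If $\mu$ vanishes on layer $j+1$, the equations $(\partial\mu)_{(k-j)v+\beta}=0$ become
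\begin{equation}\label{layer}
 \sum_{i:\,\beta_i\ge1}\mu_{\beta-i}(i)=0\qquad\text{for all }\beta\text{ on }K_v\text{ with }|\beta|=j+1 .
\end{equation}
The next proof uses the transpose of multiplication by a linear function. This is the module structure of spline spaces exploited in \cite{Billera88,SS97}.

\begin{lem}[one condition controls all layers]\label{lem:layers}
Let $v$ be rigid.
\begin{enumerate}
\item[(a)] Every interior vertex $a$ of $K_v$ has a neighbor $b$ with $\delta_{ab}(b)\ne0$.
\item[(b)] For every $j\ge0$, the system \eqref{layer} has only the zero solution.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The equality $\delta_{ab}(b)=0$ means that the two dihedral angles at $[v,a]$ next to the face $[v,a,b]$ add up to $\pi$. If this holds for all $b$, then $a$ has four neighbors, say $b,c,d,e$ in cyclic order. Then $\delta_{ab}$ is supported on $\{a,c,e\}$ and $\delta_{ac}$ on $\{a,b,d\}$. Hence $w_{il}:=\delta_{ab}(i)\delta_{ac}(l)-\delta_{ab}(l)\delta_{ac}(i)$ is supported on edges of $K_v$ and solves \eqref{R}. Since $w_{cb}\ne0$, this contradicts rigidity.

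(b) The case $j=0$ is immediate. For $j=1$ the equations are $\mu_a(a)=0$ and $\mu_a(b)+\mu_b(a)=0$, so $w_{ab}:=\mu_a(b)$ solves \eqref{R} and vanishes. Let $j\ge2$ and assume the claim for $j-1$. For $\xi\in\R^3$ put $\ell_i:=\xi\cdot p_i$ and
\[
 \nu_\gamma:=\sum_i(\gamma_i+1)\ell_i\,\mu_{\gamma+i},\qquad|\gamma|=j-1 .
\]
This is a family of dependences in layer $j-1$. For $|\beta|=j$,
\[
 \sum_{m:\,\beta_m\ge1}\nu_{\beta-m}(m)
 =\sum_i(\beta_i+1)\ell_i\sum_{m:\,(\beta+i)_m\ge1}\mu_{\beta+i-m}(m)-\sum_i\ell_i\,\mu_\beta(i).
\]
Indeed, the terms with $m\ne i$ agree, and $\ell_i\mu_\beta(i)$ has the coefficient $\beta_i$ on both sides. The first sum on the right vanishes by \eqref{layer}, and the second because $\mu_\beta$ is a dependence. By induction $\nu=0$ for every $\xi$, that is,
\begin{equation}\label{socle}
 \sum_i(\gamma_i+1)\mu_{\gamma+i}(m)\,p_i=0\qquad\text{for all }m\text{ and all }|\gamma|=j-1 .
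\end{equation}

Let $j=2$ and write $\mu_{a+b}=t_{ab}\delta_{ab}$. Take $\gamma=a$ and $m=b$, where $ab$ is an interior edge with triangles $abc$ and $abd$. By \eqref{delta}, $\delta_{ac}(b)=\delta_{ab}(c)$ if $ac$ is interior, and likewise for $d$. So \eqref{socle} reads
\[
 2\mu_{2a}(b)\,p_a+t_{ab}\delta_{ab}(b)\,p_b+t_{ac}\delta_{ab}(c)\,p_c+t_{ad}\delta_{ab}(d)\,p_d=0 .
\]
This dependence is a multiple of $\delta_{ab}$. Hence $t_{ac}=t_{ad}$, and also $t_{ab}=t_{ac}$ if $\delta_{ab}(b)\ne0$. For a boundary edge $ab$ with triangle $abc$, \eqref{socle} involves three independent vectors and gives $t_{ac}=0=t_{ab}$. With (a), it follows that $t$ has the same value on all edges at any given vertex. Equation \eqref{layer} for $\beta=a+b+c$ is $t_{ab}+t_{bc}+t_{ca}=0$, so $t=0$.

Let $j\ge3$, and let $\gamma$ have two vertices $a,b$. Only $i=a,b$ contribute to \eqref{socle}, so $\mu_{\gamma+a}=\mu_{\gamma+b}=0$. Every index of degree $j$ with two vertices is of this form.

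In both cases only the $\mu_{ja}$ remain, and they vanish by \eqref{socle} with $\gamma=(j-1)a$.
\end{proof}

\subsection{Elimination}

\begin{thm}[exact splitting in $H(\curl)$]\label{thm:curl}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge6$ and let $\cT$ be $\kappa$-nondegenerate, or let $k\ge8$ and let $\cT$ be $\kappa$-rigid. Then \eqref{idcurl} holds, with a linear splitting that satisfies \eqref{local} for a constant $C=C(k,\varrho,\kappa)$.
\item[(b)] If {\rm(R)}, {\rm(P)} and {\rm(C)} hold at every vertex, then \eqref{idcurl} holds for $k=5$.
\end{enumerate}
\end{thm}

\begin{proof}
We first record a relation around an edge, familiar from planar quartic splines \cite{APS87}. Let $[v,a]$ be an edge, let $r,s\ge2$, and write $\mu_{rv+sa+b}=t_b\,\delta_{[v,a,b]}$. For $T=[v,a,b,c]$, the indices obtained from $rv+sa+b+c$ by removing $v$ or $a$ still span $T$. Hence, by \eqref{delta},
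\begin{equation}\label{alternation}
 (\partial\mu)_{rv+sa+b+c}=(t_b+t_c)/|T| .
\end{equation}
If these residuals vanish, $t_b$ alternates in sign around the edge. It then vanishes on all faces at $[v,a]$ if it vanishes on one, or if $a$ is not even in $K_v$.

(a) We prove \eqref{stress_est} in seven stages. Each stage consists of blocks. A block is a set of unknowns $\mu_\alpha$ and a set of residuals, all with indices containing one vertex $v$. Its residuals involve only its own unknowns and those of earlier stages. We show that each block is injective: if its residuals and the earlier unknowns vanish, so do its unknowns.

This suffices, by compactness. Stars of unit diameter with shape constant $\varrho$ have finitely many combinatorial types, and up to translation those of one type form a precompact family. In a limit configuration the tetrahedra are nondegenerate, neighbors lie on opposite sides of their common face, the dihedral angles at an interior edge add up to $2\pi$, and the lower bounds by $\kappa$ persist. Lemma~\ref{lem:layers} and the arguments below use nothing else. The spaces $D(\alpha)$ have constant dimension and vary continuously. So the unknowns of a block are bounded by $C(k,\varrho,\kappa)$ times its residuals and the earlier unknowns occurring in them. Seven substitutions give \eqref{stress_est}, and Lemma~\ref{lem:dual} applies.

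Let first $k\ge6$ and let $\cT$ be $\kappa$-nondegenerate.

\emph{Stage 1: types $(r,s,u)$ with $r,s,u\ge2$.} Let $\sigma(\alpha)$ be an interior face and $j$ an opposite vertex. Then $(\partial\mu)_{\alpha+j}=\mu_\alpha(j)$, and this value determines $\mu_\alpha$.

\emph{Stage 2: types $(r,s,1)$ with $r,s\ge3$.} A block consists of the indices $rv+sa+b$ around one edge $[v,a]$. We use \eqref{alternation} and the residuals at $rv+sa+2b$. Up to unknowns of Stage~1, the latter equal $t_b\delta_{ab}(b)$. Some $t_b$ vanishes, by Lemma~\ref{lem:layers}(a) for an interior edge and trivially for a boundary edge. Hence all $t_b$ vanish.

\emph{Stage 3: type $(k-3,2,1)$.} The block at $v$ consists of all $\mu_{(k-3)v+2a+b}=t_{a,b}\,\delta_{[v,a,b]}$. We use \eqref{alternation} and the residuals at $(k-3)v+2a+2b$. Since $k-4\ge2$, the latter equal
\begin{equation}\label{face_eq}
 t_{a,b}\delta_{ab}(b)+t_{b,a}\delta_{ab}(a)
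\end{equation}
up to an unknown of Stage~1. For a triangle $abc$ of $K_v$, the numbers
\[
 t_a:=t_{a,b}=-t_{a,c},\qquad t_b:=t_{b,c}=-t_{b,a},\qquad t_c:=t_{c,a}=-t_{c,b}
\]
therefore solve the system (P), and they vanish.

\emph{Stage 4: types $(r,s)$ with $r,s\ge3$.} Let $\alpha=rv+sa$ and $b\in V(\alpha)\setminus\{v,a\}$. Then $(\partial\mu)_{\alpha+b}=\mu_\alpha(b)$ up to unknowns of the types $(r-1,s,1)$ and $(r,s-1,1)$, which belong to Stages~2 and~3. An affine dependence supported on two points is zero, so these values determine $\mu_\alpha$.

\emph{Stages 5--7.} The remaining types are $(k-2,2)$, $(k-2,1,1)$, $(k-1,1)$ and $(k)$. They form the layers $2$, $1$ and $0$ at the vertices. Layer $3$ has been treated in Stages~3 and~4. Lemma~\ref{lem:layers}(b) now applies to the layers $2,1,0$ in turn.

Let now $k\ge8$ and let $\cT$ be $\kappa$-rigid. We keep Stages~1 and~2, omit Stage~3, and use Stage~4 only for $r,s\ge4$, where it needs only Stage~2. This covers the types $(k-4,2,2)$, $(k-4,3,1)$ and $(k-4,4)$, hence layer $4$ at every vertex. The remaining indices form the layers $3,2,1,0$, and Lemma~\ref{lem:layers}(b) applies to them in turn.

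(b) Let $k=5$ and $\partial\mu=0$. We show that $\mu=0$.

\emph{Type $(2,2,1)$.} Call an edge $[v,a]$ \emph{cleared} if $\mu_{2v+2a+b}=0$ for all faces $[v,a,b]$. Boundary edges are cleared by \eqref{alternation}. Let $T=[v,a,b,c]$, and suppose that the edges of $[a,b,c]$ are cleared. Then $\mu_{v+2a+2b}=0$, so the residual at $2v+2a+2b$ is exactly \eqref{face_eq}, with $\mu_{2v+2a+b}=t_{a,b}\delta_{[v,a,b]}$. The same holds for $bc$ and $ca$. As in Stage~3, (P) shows that the other three edges of $T$ are cleared. Starting at a boundary face and passing from each tetrahedron to its neighbors, we clear all edges.

\emph{Types $(3,1,1)$ and $(3,2)$.} Fix $v$ and write $\mu_{3v+a+b}=t_{ab}\,\delta_{[v,a,b]}$. The residual at $3v+a+b+c$ gives the first equation of \eqref{C}. The residual at $3v+2a+b$ gives $\mu_{3v+2a}(b)=-t_{ab}\delta_{ab}(a)$. Since $\mu_{3v+2a}$ is a dependence,
\begin{equation}\label{Cprime}
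 \sum_bt_{ab}\,\delta_{ab}(a)\,p_a\times p_b=0 .
\end{equation}
Orient $K_v$ so that its triangles have positive determinants. Let $(a,b,c)$ and $(a,d,b)$ be the triangles at an interior edge $ab$, with tetrahedra $T$ and $T'$. The vector $\grad\lambda_a|_T-\grad\lambda_a|_{T'}$ is a multiple of $p_a\times p_b$. Its product with $p_d$ is $-|T'|\delta_{ab}(a)$, as one sees by applying $\grad\lambda_a|_T$ to $\sum_i\delta_{ab}(i)p_i=0$. Since $(p_a\times p_b)\cdot p_d=-6|T'|$,
\[
 \delta_{ab}(a)\,p_a\times p_b=6\bigl(\grad\lambda_a|_T-\grad\lambda_a|_{T'}\bigr),\qquad
 \grad\lambda_a|_T=\frac{p_b\times p_c}{\det(p_a,p_b,p_c)} .
\]
Collecting the terms of \eqref{Cprime} by triangles gives the second equation of \eqref{C}. So $t=0$. Then $\mu_{3v+2a}$ is supported on $\{v,a\}$ and vanishes as well.

Thus layer $2$ vanishes at every vertex, and Lemma~\ref{lem:layers}(b) applies to the layers $1$ and $0$.
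\end{proof}

\begin{cor}[dimension of $C^1$ splines]\label{cor:dimension}
Let $d=k+1\ge2$. Formula \eqref{dimension} holds if and only if \eqref{idcurl} does. In particular, for $d\ge9$ it holds if and only if all vertices are rigid.
\end{cor}

\begin{proof}
The kernel of $(\phi,\bz)\mapsto\grad\phi+\bz$ is isomorphic to $S_d^1$. So the map is onto $\cN_k$ exactly when $\dim S^1_d$ equals $\chi_k:=\dim\cL_{k+1}+3\dim\cL_k-\dim\cN_k$. The standard counts
\begin{align*}
 \dim\cL_k&=n_0+(k-1)n_1+\tbinom{k-1}2n_2+\tbinom{k-1}3n_3,\\
 \dim\cN_k&=(k+1)n_1+(k^2-1)n_2+\tfrac12(k^2-1)(k-2)n_3
\end{align*}
show that $\chi_k$ is the right side of \eqref{dimension}. The last statement follows from Proposition~\ref{prop:necessity} and Theorem~\ref{thm:curl}.
\end{proof}

\begin{rem}[low degrees]\label{rem:low}
The Freudenthal mesh of a cube with $m^3$ subcubes has $(n_0,n_1,n_2,n_3)=(1,7,12,6)m^3+O(m^2)$, and so $\chi_k=(k^3-3k^2-k)m^3+O(m^2)$. For $k=1,2,3$ and large $m$ this is negative. Hence \eqref{idcurl} fails in these degrees on every mesh with the same combinatorial structure.
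\end{rem}

\section{Exact regular decomposition in $H(\curl)$ III: generic meshes}\label{sec:generic}

We now regard the link as an abstract triangulation $K$ and some or all of the $p_a$ as free variables. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in these variables. Injectivity of a matrix with rational entries is generic as soon as it holds at one point, and this point need not come from an embedded mesh.

\subsection{The conditions (R) and (P)}

A \emph{chord} of a triangulated disk is an interior edge that joins two boundary vertices.

\begin{lem}[generic rigidity]\label{lem:R}
Let $K$ be a triangulated disk without chords and let $u$ be an interior vertex. Fix nonzero vectors at the boundary vertices such that
\begin{enumerate}
\item[(a)] for some boundary vertex, the vectors at its two neighbors along the boundary are not parallel;
\item[(b)] two boundary vertices adjacent to a common interior vertex other than $u$ have nonparallel vectors.
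\end{enumerate}
Then {\rm(R)} is generic in the interior vectors. If all vectors are free, {\rm(R)} is generic on every triangulated sphere or disk.
\end{lem}

\begin{proof}
We use induction on the number of interior vertices. If $u$ has no interior neighbor, then $K$ is a wheel with hub $u$, because there are no chords. For generic $p_u$, equation \eqref{R} at the vertex in (a) involves three independent vectors, so $w$ vanishes on its three edges. At the next boundary vertex two edges remain, again with independent vectors. Continuing around the boundary gives $w=0$.

Otherwise $u$ has an interior neighbor $u'$ such that $u$ and $u'$ have exactly two common neighbors $a,b$. Indeed, if every $3$-cycle through $u$ bounds a triangle of $K$, any interior neighbor will do. If not, take an innermost $3$-cycle through $u$ that does not bound a triangle, and a neighbor $u'$ of $u$ strictly inside it.

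Contracting $u'$ into $u$ gives a smaller disk $\overline K$ that satisfies the hypotheses. Choose its interior vectors so that (R) holds and $p_u,p_a,p_b$ are independent. This is possible by induction and by (b) applied to $u'$. Put $p_{u'}:=p_u$, and let $w$ solve \eqref{R} on $K$. Adding the values on $uc$ and $u'c$ for each $c$, and discarding $w_{uu'}$, gives a solution on $\overline K$, which must vanish. So $w$ is supported on $uu'$, $ua$, $ub$, $u'a$, $u'b$, with $w_{u'a}=-w_{ua}$ and $w_{u'b}=-w_{ub}$. The equation at $u$ is $w_{uu'}p_u+w_{ua}p_a+w_{ub}p_b=0$, and hence $w=0$.

A sphere with one open triangle removed is a disk without chords, and three independent boundary vectors satisfy (a) and (b). The graph of any disk is contained in that of the sphere obtained by coning off its boundary. This proves the last statement.
\end{proof}

\begin{lem}[generic triangles]\label{lem:P}
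Let $K$ be a triangulated sphere or disk whose interior vectors are free. Some boundary vectors may be fixed, provided that they are nonzero and that two of them adjacent to a common interior vertex are never parallel. Then {\rm(P)} is generic.
\end{lem}

\begin{proof}
Consider a triangle $abc$. Let $a',b',c'$ be the vertices beyond $bc$, $ca$, $ab$, when they exist. Generically, no two neighbors of an interior vertex have parallel vectors.

Suppose that one vertex, say $c$, is not even, so that $t_c=0$. If $a$ is even, then $a$ is interior and $\det(p_a,p_b,p_{b'})\ne0$ generically. This means $\delta_{ca}(c)\ne0$, and \eqref{P} gives $t_a=0$. The same argument applies to $b$.

Suppose that $a,b,c$ are even. Then $a$ has at least four neighbors, so $b'\ne c'$. Modulo $p_c$, the vector $p_{c'}$ is a nonzero multiple of $\delta_{ab}(a)p_a+\delta_{ab}(b)p_b$. So the first equation of \eqref{P} says that $t_ap_a+t_bp_b+t_cp_c$ is orthogonal to $p_c\times p_{c'}$, and similarly for the other two. It suffices to show that
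\[
 \det(p_a\times p_{a'},\ p_b\times p_{b'},\ p_c\times p_{c'})
\]
is not identically zero. As $p_a,p_b,p_c$ vary, its columns range independently over the planes $p_{a'}^\perp$, $p_{b'}^\perp$, $p_{c'}^\perp$. The last two planes are generically distinct, and then the cross products of their elements span $\R^3$. This proves the claim.
\end{proof}

\subsection{The condition (C)}

We use the following facts on Schnyder woods. Let $K$ be a triangulated sphere, drawn in the plane with outer triangle $o_1o_2o_3$. All other vertices, edges and triangles are called \emph{inner}. The inner edges can be directed and colored with $1,2,3$ so that the following hold.
\begin{enumerate}
\item[(S1)] The inner edges at $o_i$ are incoming and have color $i$. Every inner vertex has exactly one outgoing edge of each color. These three edges divide the triangles at the vertex into three sectors, and the incoming edges of color $i$ lie in the sector between the outgoing edges of the other two colors.
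\item[(S2)] For each $i$, reversing the edges whose color is not $i$ gives an acyclic directed graph.
\item[(S3)] No triangle is a counterclockwise directed cycle.
\end{enumerate}
Schnyder \cite{Schnyder90} proved that colored orientations with (S1) exist and satisfy (S2). They form a distributive lattice, one of whose two extreme elements satisfies (S3). This is a theorem of Ossona de Mendez and of Brehm; see \cite{Felsner04}.

\begin{lem}[generic cubic condition]\label{lem:C}
If all vectors are free, {\rm(C)} is generic on every triangulated sphere or disk.
\end{lem}

\begin{proof}
A solution on a disk, extended by zero, is a solution on the sphere obtained by coning off the boundary. So let $K$ be a sphere with $m\ge4$ vertices.

\emph{Choice of the vectors.} Give the label $i$ to all corners at $o_i$, and to the corners at an inner vertex that lie in the sector described in (S1). By (S2) there is a numbering $\eta_i$ of the vertices by $1,\dots,m$ that increases along the edges of color $i$ and decreases along the other inner edges. We may take $\eta_i(o_i)=m$. In every triangle, a vertex whose corner has label $i$ has the largest value of $\eta_i$. In particular the three corners of a triangle have different labels. For a large number $N$ put
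\[
 p_a=(X_a,Y_a,Z_a):=\bigl(N^{\eta_1(a)},\,N^{m\eta_2(a)},\,N^{m\eta_3(a)}\bigr).
\]
Among the six monomials of $\det(p_a,p_b,p_c)$, one takes the $i$th coordinate from the corner with label $i$ for each $i$. It exceeds each of the others by a factor of at least $N$. We rescale some of the equations \eqref{C} and let $N\to\infty$. It suffices to show that the limit system is injective.

\emph{Inner vertices.} Multiply the $i$th component of the equation at $a$ by the $i$th coordinate of $p_a$. The coefficient of $t_{ab}-t_{ac}$ becomes the sum of the two signed monomials containing that coordinate, divided by the determinant. It tends to $1$ if the corner at $a$ has label $i$, and to $0$ otherwise. The sum over a sector telescopes. So the limit equations say that
\begin{equation}\label{outgoing}
 t\text{ has the same value on the three outgoing edges of each inner vertex.}
\end{equation}

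\emph{The vertex $o_1$.} Let $o_2=b_0,b_1,\dots,b_r,b_{r+1}=o_3$ be its neighbors in order, where $r\ge1$. For $1\le s\le r$, the edge $b_so_1$ is the outgoing edge of color $1$ at $b_s$, so the two corners next to it have the labels $2$ and $3$. By induction on $s$, in the triangle $o_1b_sb_{s+1}$ the vertex $b_s$ has label $2$ and $b_{s+1}$ has label $3$. Hence $\eta_2(b_0)>\dots>\eta_2(b_r)$. In a triangle $o_1bc$ in which $b$ and $c$ have the labels $2$ and $3$, the second component of $p_b\times p_c/\det(p_{o_1},p_b,p_c)$ is
\[
 \frac{Z_bX_c-X_bZ_c}{\det(p_{o_1},p_b,p_c)}=-\frac{X_b}{X_{o_1}Y_b}\,(1+o(1)).
\]
Here we used $Z_c/Z_b\ge N^m$ and $X_c/X_b\le N^{m-1}$. For the same reason the triangle $o_1b_ro_3$ dominates all others at $o_1$, including the outer one. The limit equation is $t_{o_1b_r}=t_{o_1o_3}$. Both edges of this triangle at $b_r$ are outgoing, so by \eqref{outgoing} its three values are equal. Their sum is zero, and therefore
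\begin{equation}\label{zero_edge}
 t_{o_1o_3}=0 .
\end{equation}

\emph{Reduction modulo three.} The limit system has integer coefficients. If it has a nonzero solution, it has an integer solution that is not divisible by $3$. Call a triangle \emph{constant} if its three values are congruent modulo $3$. Since they add up to zero, a triangle is constant as soon as two of them are congruent. An inner triangle that is not a directed cycle of inner edges has a vertex at which both of its edges are outgoing. It is constant by \eqref{outgoing}.

Let now a triangle be a directed cycle, and let $a$ be one of its vertices. The triangle lies at one end of a sector at $a$. List the edges of this sector as $e_0,e_1,\dots,e_s$, where $s\ge2$, only $e_0$ and $e_s$ are outgoing, and the triangle lies between $e_0$ and $e_1$. A triangle between two incoming edges is not a directed cycle. Neither is the triangle between $e_{s-1}$ and $e_s$, since it would run in the opposite sense to the first, contrary to (S3). All these triangles are constant, so $t_{e_1}\equiv t_{e_s}=t_{e_0}$. Hence the given triangle is constant too.

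All values of $t$ are thus congruent, and by \eqref{zero_edge} they are divisible by $3$. This contradiction shows that the limit system is injective.
\end{proof}

\begin{thm}[generic meshes]\label{thm:generic}
For every mesh $\cT$ there is a nonzero polynomial in the vertex coordinates with the following property. After any sufficiently small displacement of the vertices at which the polynomial does not vanish, {\rm(R)}, {\rm(P)} and {\rm(C)} hold at all vertices, \eqref{idcurl} holds for all $k\ge5$, and \eqref{dimension} holds for all $d\ge6$.
\end{thm}

\begin{proof}
At each vertex $v$ the vectors $x_a-x_v$ are free variables. Multiply the polynomials given by Lemmas~\ref{lem:R}, \ref{lem:P} and~\ref{lem:C} over all $v$, and apply Theorem~\ref{thm:curl} and Corollary~\ref{cor:dimension}.
\end{proof}

\subsection{Uniformly nondegenerate meshes of a fixed domain}

Theorem~\ref{thm:generic} moves the boundary and gives no lower bound for $\kappa$. We now remove both defects for (R) and (P). The boundary layer of a mesh with shape constant $\varrho$ is \emph{regular} if
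\begin{enumerate}
\item[(B1)] every simplex whose vertices all lie on $\partial\Omega$ is contained in $\partial\Omega$;
\item[(B2)] the boundary neighbors of each interior vertex are vertices of one simplex;
\item[(B3)] every boundary vertex $v$ has boundary faces $[v,a,b]$ and $[v,b,c]$ with $|p_a\times p_c|\ge\varrho^{-1}|p_a||p_c|$.
\end{enumerate}
The use of the local lemma to perturb a mesh is borrowed from computational geometry; see \cite{BDG15}.

\begin{thm}[fixed domain]\label{thm:fixed}
\leavevmode
\begin{enumerate}
\item[(a)] Every mesh has a refinement with a regular boundary layer. Only tetrahedra that touch $\partial\Omega$ are subdivided, each into a bounded number of pieces, and the new shape constant depends only on the old one.
\item[(b)] For every $\varrho$ and every sufficiently small $\theta>0$ there is $\kappa=\kappa(\varrho,\theta)>0$ such that the following holds. A mesh with shape constant $\varrho$ and a regular boundary layer can be made $\kappa$-nondegenerate by moving each interior vertex $i$ by at most $\theta\min_{T\ni i}h_T$. The result is a mesh of $\Omega$ with shape constant $2\varrho$.
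\end{enumerate}
\end{thm}

\begin{proof}
(a) We perform three rounds of stellar subdivisions at barycenters, each in order of decreasing dimension. First subdivide the simplices that violate (B1). The new vertices are interior, so (B1) holds afterwards. Next subdivide all boundary faces. This preserves (B1) and gives (B3), with the two faces taken inside one old boundary face. Finally subdivide all simplices that have vertices both on and off $\partial\Omega$. This preserves (B1) and the boundary triangulation. The previous interior vertices then have no boundary neighbors. The boundary neighbors of the barycenter of $\sigma$ are the boundary vertices of $\sigma$, which gives (B2). Each tetrahedron is cut according to one of finitely many affine patterns, and this controls the shape constant.

(b) Choose the displacements independently and uniformly in the allowed balls. For small $\theta$ every outcome is a mesh of $\Omega$ with shape constant $2\varrho$. Put $\kappa_v:=\min(\kappa_R(v),\kappa_P(v))$.

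\emph{$\kappa_v>0$ almost surely.} Let $v$ be a boundary vertex. By (B1), $K_v$ has no chords, it has an interior vertex, and its interior vertices are exactly those that move. If two boundary vertices $b,b'$ of $K_v$ have a common interior neighbor, then $[v,b,b']$ is a face by (B2), so $p_b$ and $p_{b'}$ are not parallel. With (B3), Lemmas~\ref{lem:R} and~\ref{lem:P} apply.

Let $v$ be an interior vertex. By (B1) and (B2) it has at most three fixed neighbors, and they are affinely independent. For almost every $x_v$ their vectors are linearly independent. With all vectors free, (R) and the determinant conditions in the proof of Lemma~\ref{lem:P} hold on a dense open set invariant under $GL(3)$. This set therefore contains a configuration with the prescribed vectors. So the conditions are generic in the remaining ones.

\emph{Uniformity.} For every $\varepsilon>0$ there is $\kappa>0$, depending only on $\varrho$, $\theta$ and $\varepsilon$, with $\Pr(\kappa_v<\kappa)\le\varepsilon$. Otherwise there is a sequence of stars of unit diameter such that $\Pr(\kappa_v<1/l)>\varepsilon$ for the $l$th star. Along a subsequence the combinatorial type and the set of fixed vertices are constant, the vertices converge, and the radii converge to positive limits. The nonparallelism and affine independence used above hold with margins depending only on $\varrho$, so they persist in the limit. As a function of the normalized displacements, $\kappa_v$ then converges uniformly to a function that is positive almost everywhere. This is a contradiction.

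\emph{Conclusion.} The event $\kappa_v<\kappa$ depends only on the displacements in the star of $v$. It is thus independent of the family of all such events apart from at most $M=M(\varrho)$ of them. Choose $\varepsilon=1/(e(M+1))$. By the Lov\'asz local lemma \cite[Chapter~5]{AS16}, with positive probability none of the events occurs.
\end{proof}

\section{Exact regular decomposition in $H(\divv)$}\label{sec:div}

\subsection{Reduction to $H(\curl)$}

No further condition is needed for fluxes. At rigid vertices a flux can be assembled from three N\'ed\'elec fields of the same degree.

\begin{thm}[exact splitting in $H(\divv)$]\label{thm:div}
For every $k\ge1$, \eqref{idcurl} implies \eqref{iddiv}. Under the hypotheses of Theorem~\ref{thm:curl}(a) there is a linear map $\btau\mapsto(\bPsi,\bz)$ from $\cB_k$ to $\cL_{k+1}^3\times\cL_k^3$ with
\[
 \btau=\curl\bPsi+\bz,\qquad h_T^{-1}\|\bPsi\|_{0,T}+|\bPsi|_{1,T}+\|\bz\|_{0,T}\le C(k,\varrho,\kappa)\|\btau\|_{0,\omega_T}.
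\]
\end{thm}

\begin{proof}
All vertices are rigid by Proposition~\ref{prop:necessity}. Write $\btau|_T=\sum_\alpha\btau_{\alpha,T}B_\alpha$, and fix $\alpha$ and a vertex $v$ of $\sigma(\alpha)$. For an edge $ab$ of $K_v$ put $s_{ab}:=\btau_{\alpha,T}\cdot(p_a\times p_b)$ if some $T$ contains both $\sigma(\alpha)$ and $[v,a,b]$, and $s_{ab}:=0$ otherwise. If there are two such tetrahedra, then $\sigma(\alpha)\subset[v,a,b]$, and the two values agree by normal continuity. By (R) and \eqref{curlY} there is $\bY_\alpha=\sum_ay_a\lambda_a$ with $\curl\bY_\alpha\cdot(p_a\times p_b)=s_{ab}$ for all edges of $K_v$. We take the $y_a$ of least Euclidean norm. Then $\curl\bY_\alpha=\btau_{\alpha,T}$ on every $T\supset\sigma(\alpha)$. With $Y_{\alpha,i}$ the components of $\bY_\alpha$,
\[
 \btau=\sum_\alpha B_\alpha\curl\bY_\alpha=\sum_{i=1}^3\bE_i\times\be_i,\qquad \bE_i:=\sum_\alpha B_\alpha\grad Y_{\alpha,i}\in\cN_k .
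\]
Split $\bE_i=\grad\phi_i+\bz_i$, and put $\bPsi:=(\phi_1,\phi_2,\phi_3)$ and $\bz:=\sum_i\bz_i\times\be_i$. On a $\kappa$-rigid mesh $\|\bE_i\|_{0,T}\le C\|\btau\|_{0,\omega_T}$, and \eqref{local} gives the estimate.
\end{proof}

\subsection{Bounds in the graph norms}\label{subsec:graph}

From now on $\Omega$ is a Lipschitz polyhedron, $h:=\max_Th_T$, and constants may also depend on $\Omega$. We use three standard tools. The parts in \eqref{regular} can be chosen with $H^1$ norms bounded by the graph norm of the field \cite{CM10}. On shape-regular meshes there are projections $\Pi$ from $L^2$ onto the spaces of the complex $\cL_{k+1}\to\cN_k\to\cB_{k-1}\to\cP_{k-2}$ that commute with $\grad$, $\curl$ and $\divv$ and are uniformly bounded in $L^2$ \cite{CW08,AFW10}. The Cl\'ement operator $J$ into $\cL_1^3$ is bounded in $H^1$ and satisfies $\|\bu-J\bu\|_{0,T}\le Ch_T|\bu|_{1,\omega_T}$.

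\begin{cor}[regular decomposition without a remainder]\label{cor:regular}
Under the hypotheses of Theorem~\ref{thm:curl}(a), on a quasi-uniform mesh, the splittings \eqref{idcurl} and \eqref{iddiv} can be chosen with
\[
 \|\phi\|_1+\|\bz\|_1\le C\|\bE\|_{H(\curl)}\qquad\text{and}\qquad\|\bPsi\|_1+\|\bz\|_1\le C\|\btau\|_{H(\divv)},
\]
respectively, where $C$ does not depend on $h$.
\end{cor}

\begin{proof}
Let $\bE=\grad\phi^0+\bz^0$ as in \eqref{regular}. Applying $\Pi$ gives $\bE=\grad\Pi\phi^0+J\bz^0+\Pi(\bz^0-J\bz^0)$. The last term has $L^2$ norm at most $Ch\|\bz^0\|_1$. Split it by \eqref{local} and use an inverse inequality for its continuous part.

In the same way $\btau=\curl\Pi\bPsi^0+J\bz^0+\Pi(\bz^0-J\bz^0)$. Split the last term by Theorem~\ref{thm:div}. The field $\Pi\bPsi^0\in\cN_{k+1}$ is bounded in $H(\curl)$. By the first part in degree $k+1$, it has the same curl as an element of $\cL_{k+1}^3$ that is bounded in $H^1$.
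\end{proof}

\begin{cor}[right inverse of the divergence]\label{cor:infsup}
Under the hypotheses of Theorem~\ref{thm:curl}(a), every $q\in\cP_{k-1}$ is the divergence of some $\bw\in\cL_k^3$ with $\|\bw\|_1\le C\|q\|_0$, where $C$ does not depend on $h$.
\end{cor}

\begin{proof}
Take $\bu\in H^1(\Omega)^3$ with $\divv\bu=q$ and $\|\bu\|_1\le C\|q\|_0$. Its canonical interpolant $\btau\in\cB_k$ satisfies $\divv\btau=q$ and $\|\bu-\btau\|_{0,T}\le Ch_T|\bu|_{1,T}$ \cite{BBF13}. Split $\btau-J\bu=\curl\bPsi+\bz$ by Theorem~\ref{thm:div}. Then $\|\bz\|_{0,T}\le Ch_T|\bu|_{1,\omega_T}$, and $\bw:=J\bu+\bz$ has the required properties.
\end{proof}

\begin{rem}[relation to the neural classes]
On a shape-regular mesh each hat function is a ReLU network of bounded size \cite{LODSZ23}, and products are computed exactly by $\mathrm{ReLU}^2$ units. So whenever \eqref{idcurl} holds, every N\'ed\'elec, Raviart--Thomas or Brezzi--Douglas--Marini field of polynomial degree at most $k$ belongs to one of the classes $\grad\phi+\bz$ and $\curl\bPsi+\bz$ of \cite{Zhang26}. The networks have $O(n_3)$ units, all with continuous activations.
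\end{rem}

\section{Curl--curl eigenvalue problems}\label{sec:maxwell}

Let $\mathbf A,\mathbf M\in L^\infty(\Omega)^{3\times3}$ be symmetric and uniformly positive definite. We seek $\Lambda>0$ and $0\ne\bH\in H(\curl;\Omega)$ with
\begin{equation}\label{maxwell}
 (\mathbf A\curl\bH,\curl\bw)=\Lambda(\mathbf M\bH,\bw)\qquad\text{for all }\bw\in H(\curl;\Omega).
\end{equation}
With $\mathbf A$ the inverse permittivity and $\mathbf M$ the permeability, this is the magnetic field formulation for a perfectly conducting cavity. Let $\Lambda_1\le\Lambda_2\le\cdots$ be its positive eigenvalues. Let $\Lambda_{1,h}\le\Lambda_{2,h}\le\cdots$ be the positive eigenvalues of the same problem with $\cL_k^3$ as trial and test space. Both lists include multiplicities. For an eigenspace $\mathcal E$ of \eqref{maxwell} put
\[
 \epsilon_h:=\sup_{\bH\in\mathcal E,\ \|\bH\|_0=1}\bigl(\dist(\bH,\cL_k^3)+\dist(\curl\bH,\cB_{k-1})\bigr),
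\]
where distances are measured in $L^2$.

\begin{thm}[Lagrange elements are spectrally correct]\label{thm:maxwell}
Consider meshes of a Lipschitz polyhedron with $h\to0$ that satisfy the hypotheses of Theorem~\ref{thm:curl}(a) with fixed $k$, $\varrho$ and $\kappa$. Then $\Lambda_{j,h}\to\Lambda_j$ for every $j$. If $\mathcal E$ is the eigenspace of $\Lambda_j$, then for small $h$
\[
 |\Lambda_{j,h}-\Lambda_j|\le C_j\,\epsilon_h^2 ,
\]
and every $\bH\in\mathcal E$ with $\|\bH\|_0=1$ lies within $C_j\epsilon_h$, in $H(\curl)$, of the span of the discrete eigenfunctions whose eigenvalues tend to $\Lambda_j$. If the elements of $\mathcal E$ and their curls lie in $H^s(\Omega)^3$ with $0<s\le k$, then $\epsilon_h\le Ch^s$.
\end{thm}

\begin{proof}
\emph{Solution operators.} Give $\cW:=\curl H(\curl;\Omega)$ the inner product $(\mathbf A\cdot,\cdot)$, and measure potentials with $(\mathbf M\cdot,\cdot)$. For $\bD\in\cW$ let $G\bD$ be the field of least norm with curl $\bD$. By the Maxwell compactness theorem \cite{Picard84}, $\cW$ is closed and $G:\cW\to L^2(\Omega)^3$ is compact. By Theorem~\ref{thm:curl},
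\[
 \cW_h:=\curl\cL_k^3=\curl\cN_k .
\]
Let $P_h$ be the orthogonal projection of $\cW$ onto $\cW_h$. For $\bD\in\cW_h$ let $G_h\bD$ be the element of $\cL_k^3$ of least norm with curl $\bD$. An eigenfunction with a positive eigenvalue is orthogonal to the curl-free fields of its trial space. It follows that the $\Lambda_j^{-1}$ and the $\Lambda_{j,h}^{-1}$ are the positive eigenvalues of
\[
 S:=G^*G\qquad\text{and}\qquad S_h:=(G_hP_h)^*G_hP_h
\]
on $\cW$, and that the eigenvectors are the curls of the eigenfunctions. The range of $R_h:=(G_h-G)P_h$ consists of curl-free fields, so it is orthogonal to the range of $G$. Hence
\begin{equation}\label{Sh}
 S_h=P_hSP_h+R_h^*R_h .
\end{equation}

\emph{The splitting bounds $R_h$.} Let $\bD\in\cW_h$ and $\bw\in\cL_k^3$. Apply \eqref{local} to $\Pi(G\bD-\bw)=\grad\phi+\bz$. Then
\[
 \curl(\bw+\bz)=\curl\Pi G\bD=\Pi\bD=\bD,\qquad\|\bz\|_0\le C\|G\bD-\bw\|_0 .
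\]
By the orthogonality just noted, $G_h\bD$ is the closest field to $G\bD$ among the elements of $\cL_k^3$ with curl $\bD$. Comparing it with $\bw+\bz$ gives
\begin{equation}\label{Rh}
 \|R_h\bD\|_0\le C\dist(GP_h\bD,\cL_k^3)\qquad\text{for all }\bD\in\cW .
\end{equation}

\emph{Convergence in norm.} Since $G$ is compact, \eqref{Rh} implies $\|R_h\|\to0$. For $\bD\in\cW$ we have $\Pi\bD\in\cW_h$, so $\|\bD-P_h\bD\|_0\le C\dist(\bD,\cB_{k-1})\to0$. Since $S$ is compact, \eqref{Sh} gives $\|S-S_h\|\to0$. This proves $\Lambda_{j,h}\to\Lambda_j$.

\emph{Rates.} Let $\bD,\bD'$ be unit vectors in $\curl\mathcal E$, and put $Q_h:=I-P_h$. By the preceding bounds, $Q_h\bD$ and $R_h\bD$ are $O(\epsilon_h)$. Since $S\bD=\Lambda_j^{-1}\bD$,
\[
 (S-S_h)\bD=\Lambda_j^{-1}Q_h\bD+P_hSQ_h\bD-R_h^*R_h\bD=O(\epsilon_h).
\]
In the weighted inner products,
\[
 \bigl((S-S_h)\bD,\bD'\bigr)=2\Lambda_j^{-1}(Q_h\bD,Q_h\bD')-(SQ_h\bD,Q_h\bD')-(R_h\bD,R_h\bD')=O(\epsilon_h^2).
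\]
For compact self-adjoint operators that converge in norm, the gap between the eigenspaces is bounded by a multiple of the first quantity. The eigenvalue error is bounded by a multiple of the second plus the square of the first \cite[Section~7]{BO91}. This gives the eigenvalue estimate, and a field $\bD_h$ in the discrete spectral subspace with $\|\bD-\bD_h\|_0\le C\epsilon_h$. Finally $G\bD-G_h\bD_h=G(\bD-\bD_h)-R_h\bD_h=O(\epsilon_h)$. The bound for $\epsilon_h$ is the standard approximation estimate.
\end{proof}

\begin{rem}[exactness alone is not enough]
Take a mesh with a regular boundary layer and a vertex that is not rigid, and let $k\ge6$. By Proposition~\ref{prop:necessity}, $\dim\curl\cL_k^3<\dim\curl\cN_k$. By Theorems~\ref{thm:fixed} and~\ref{thm:curl}, equality holds after suitable arbitrarily small displacements of the interior vertices, which leave $\dim\curl\cN_k$ unchanged. The discrete eigenvalues depend continuously on the vertices. So the displaced meshes have arbitrarily small positive eigenvalues, and the uniform bound on $\kappa$ cannot simply be omitted from Theorem~\ref{thm:maxwell}.
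\end{rem}

\section{Concluding remarks}

On a generic tetrahedral mesh and from degree five on, the kinks of Lagrange potentials produce all jumps of the N\'ed\'elec and Brezzi--Douglas--Marini spaces. From degree six on, the splitting is uniformly stable under conditions that can be checked one vertex at a time. This gives the generic dimension of the $C^1$ splines of degrees six and seven, and the spectral correctness of Lagrange elements on the meshes that satisfy those conditions.

We have not settled the generic validity of \eqref{idcurl} for $k=4$, its uniform stability for $k=5$, the dependence of the constants on $k$, or the case of essential boundary conditions.

\begin{thebibliography}{99}

\bibitem{APS87} P. Alfeld, B. Piper and L. L. Schumaker, An explicit basis for $C^1$ quartic bivariate splines, SIAM J. Numer. Anal. 24 (1987), 891--911.

\bibitem{ASW93} P. Alfeld, L. L. Schumaker and W. Whiteley, The generic dimension of the space of $C^1$ splines of degree $d\ge8$ on tetrahedral decompositions, SIAM J. Numer. Anal. 30 (1993), 889--920.

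\bibitem{AS16} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{AFW10} D. N. Arnold, R. S. Falk and R. Winther, Finite element exterior calculus: from Hodge theory to numerical stability, Bull. Amer. Math. Soc. 47 (2010), 281--354.

\bibitem{BO91} I. Babu\v ska and J. Osborn, Eigenvalue problems, in \emph{Handbook of Numerical Analysis}, Vol.~II, North-Holland, 1991, 641--787.

\bibitem{Billera88} L. J. Billera, Homology of smooth splines: generic triangulations and a conjecture of Strang, Trans. Amer. Math. Soc. 310 (1988), 325--340.

\bibitem{Boffi10} D. Boffi, Finite element approximation of eigenvalue problems, Acta Numer. 19 (2010), 1--120.

\bibitem{BBF13} D. Boffi, F. Brezzi and M. Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, 2013.

\bibitem{BGGN24} D. Boffi, S. Gong, J. Guzm\'an and M. Neilan, Convergence of Lagrange finite element methods for Maxwell eigenvalue problem in 3D, IMA J. Numer. Anal. 44 (2024).

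\bibitem{BGN23} D. Boffi, J. Guzm\'an and M. Neilan, Convergence of Lagrange finite elements for the Maxwell eigenvalue problem in two dimensions, IMA J. Numer. Anal. 43 (2023), 663--691.

\bibitem{BDG15} J.-D. Boissonnat, R. Dyer and A. Ghosh, A probabilistic approach to reducing algebraic complexity of Delaunay triangulations, in \emph{Algorithms -- ESA 2015}, Springer, 2015.

\bibitem{CW08} S. H. Christiansen and R. Winther, Smoothed projections in finite element exterior calculus, Math. Comp. 77 (2008), 813--829.

\bibitem{CD02} M. Costabel and M. Dauge, Weighted regularization of Maxwell equations in polyhedral domains, Numer. Math. 93 (2002), 239--277.

\bibitem{CM10} M. Costabel and A. McIntosh, On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains, Math. Z. 265 (2010), 297--320.

\bibitem{DMYZ26} S. Ding, P. Ming, H. Yu and Q. Zhu, The Scott--Vogelius element is inf-sup stable on Freudenthal meshes for $k\ge4$, arXiv:2609.25690, 2026.

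\bibitem{Felsner04} S. Felsner, Lattice structures from planar graphs, Electron. J. Combin. 11 (2004), R15.

\bibitem{HX07} R. Hiptmair and J. Xu, Nodal auxiliary space preconditioning in $H(\curl)$ and $H(\divv)$ spaces, SIAM J. Numer. Anal. 45 (2007), 2483--2509.

\bibitem{HHZ22} J. Hu, K. Hu and Q. Zhang, Partially discontinuous nodal finite elements for $H(\curl)$ and $H(\divv)$, Comput. Methods Appl. Math. 22 (2022), 613--629.

\bibitem{Kalai85} G. Kalai, Hyperconnectivity of graphs, Graphs Combin. 1 (1985), 65--79.

\bibitem{Kalai87} G. Kalai, Rigidity and the lower bound theorem I, Invent. Math. 88 (1987), 125--151.

\bibitem{LL26} H. Liang and F. Liu, Uniform stability of Scott--Vogelius elements on three-dimensional Freudenthal meshes in degrees four and five: resolving the Farrell--Mitchell--Scott conjecture, arXiv:2609.29608, 2026.

\bibitem{LODSZ23} M. Longo, J. A. A. Opschoor, N. Disch, Ch. Schwab and J. Zech, De Rham compatible deep neural network FEM, Neural Networks 165 (2023), 721--739.

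\bibitem{Neilan15} M. Neilan, Discrete and conforming smooth de Rham complexes in three dimensions, Math. Comp. 84 (2015), 2059--2081.

\bibitem{Picard84} R. Picard, An elementary proof for a compact imbedding result in generalized electromagnetic theory, Math. Z. 187 (1984), 151--164.

\bibitem{SS97} H. Schenck and M. Stillman, Local cohomology of bivariate splines, J. Pure Appl. Algebra 117/118 (1997), 535--548.

\bibitem{Schnyder90} W. Schnyder, Embedding planar graphs on the grid, in \emph{Proceedings of the First ACM--SIAM Symposium on Discrete Algorithms}, 1990, 138--148.

\bibitem{SV85} L. R. Scott and M. Vogelius, Norm estimates for a maximal right inverse of the divergence operator in spaces of piecewise polynomials, RAIRO Mod\'el. Math. Anal. Num\'er. 19 (1985), 111--143.

\bibitem{Whiteley90} W. Whiteley, Vertex splitting in isostatic frameworks, Structural Topology 16 (1990), 23--30.

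\bibitem{SZhang11} Shangyou Zhang, Divergence-free finite elements on tetrahedral grids for $k\ge6$, Math. Comp. 80 (2011), 669--695.

\bibitem{Zhang26} Shun Zhang, FOSLS-deRhaNN: native de Rham neural classes for $H(\divv)$ and $H(\curl)$ with applications to first-order system least-squares neural network methods for partial differential equations, arXiv:2610.08016, 2026.

\end{thebibliography}

\end{document}
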